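# Strong Asymptotics for Nonadaptive Global Optimization on the Wiener Space

Claude

*Autonomous unpublished manuscript*

We consider nonadaptive methods for maximizing a Wiener path from $n$ function values, with no restriction on the position of the nodes. For every $1\le p<\infty$ we prove that $n^{1/2}$ times the minimal $p$-average error converges, and that asymptotically optimal nodes follow a beta distribution. For $p=1$ the limit is
$$-\zeta(1/2)\,\mathrm B(2/3,2/3)^{3/2}/(\pi\sqrt{2\pi})=0.5456\ldots.$$
It is attained by beta quantiles, and every asymptotically optimal sequence of nodes has asymptotically the same spacings, in an $\ell_1$ sense. For $p>1$ we give a variational formula and explicit bounds for the limit, but no closed form.

## 1. INTRODUCTION

Let $w$ be the Wiener measure on the space $C$ of continuous functions $f:[0,1]\to\mathbb R$ with $f(0)=0$, and let $Z(f)=\max f$. A nonadaptive method for global optimization computes
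$$N(f)=(f(x_1),\dots,f(x_n))$$
at nodes $0<x_1<\dots<x_n\le1$ chosen in advance. It then proposes a maximizer $\phi(N(f))$, where $\phi:\mathbb R^n\to[0,1]$ is measurable. We write $\mathcal N_n^{\rm non}$ for the class of these operators $N$ and put $x_0=0$.

For $1\le p<\infty$, the $p$-average radius of $N$ and the $n$th minimal radius are
$$r_p(N)=\inf_\phi\Big(\int_C\big(Z(f)-f(\phi(N(f)))\big)^p\,w(df)\Big)^{1/p},\qquad r_p(n)=\inf_{N\in\mathcal N_n^{\rm non}}r_p(N).$$
A sequence $N_n\in\mathcal N_n^{\rm non}$ is *strongly asymptotically $p$-optimal* if $r_p(N_n)/r_p(n)\to1$.

Ritter (1990, Theorem 4) proved that $n^{1/2}r_p(n)$ lies between two positive constants, and that the nodes $k/n$ achieve this order. We determine the strong asymptotics. The difficulty is that the error is not a sum of contributions of single gaps, since the best observed value need not occur next to the maximizer. Thus convexity does not exclude that pairs, clusters, or other irregular patterns are better than locally equal spacing.

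Sharp results are known for particular families of nodes. Asmussen et al. (1995) found the limit law of the error for the nodes $k/n$. Al-Mharmah and Calvin (1996) showed that, for $p=1$, the best density for independent random nodes is the beta density with parameters $2/3,2/3$. Calvin and Glynn (1996) obtained limit laws and optimal random sampling for diffusions. As we recall, the deterministic beta quantiles go back to Calvin (1996). We could not consult that paper, and we claim no novelty for these nodes or for their error when $p=1$.

Our main contribution is the sharp lower bound for *arbitrary* nodes, together with the structure of the nodes that attain it. We know of no earlier proof of such a bound. Franke et al. (2021, Theorem 7), for instance, quote Ritter's bound with an unspecified constant. Adaptive methods converge much faster (Calvin et al. (2017), Grill et al. (2018)) and are not considered here.

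## 2. STATEMENT OF THE RESULTS

Let $(W(t))_{t\in\mathbb R}$ be a two-sided Brownian motion in $\mathbb R^3$ with $W(0)=0$, and let $R=|W|$. For $X\subset\mathbb R$ and $s\in\mathbb R$ put
$$D(X,s)=\inf_{x\in X}R(x-s).$$
An *$m$-block* is a set $Y\subset(0,m]$ with exactly $m$ elements. We define
$$G_p(Y)=\int_0^m\mathbb E\,D(Y,s)^p\,ds,\qquad \kappa_p^p=\inf_{m\ge1}\ \inf_{m\text{-blocks }Y}\frac{G_p(Y)}m .$$
The corresponding constant for equal spacing is given by
$$\beta_p^p=\int_0^1\mathbb E\,D(\mathbb Z,s)^p\,ds .$$
Asmussen et al. (1995) proved that
$$\beta_1=-\zeta(1/2)/\sqrt{2\pi}=0.5825\ldots,\tag{1}$$
and that $\beta_1$ is the limit of $n^{1/2}$ times the mean error for the nodes $k/n$.

Let $a_p=(p+1)/(p+2)$ and
$$h_p(s)=\frac{(s(1-s))^{a_p-1}}{\mathrm B(a_p,a_p)},\qquad H_p(t)=\int_0^th_p(s)\,ds,\qquad S_p=\frac{\mathrm B(a_p,a_p)^{1+p/2}}\pi .$$
We denote by $N_n^{(p)}$ the operator with nodes $H_p^{-1}(k/n)$, $1\le k\le n$. The first result is Theorem 4 below.

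*For every $1\le p<\infty$,*
$$\lim_{n\to\infty}n^{1/2}r_p(n)=\kappa_pS_p^{1/p}.$$
*For every strongly asymptotically $p$-optimal sequence, the empirical distribution functions of the nodes converge to $H_p$.*

In particular, there is no such $p$ for which the nodes $k/n$ are strongly asymptotically optimal. For $p=1$ we solve the extremal problem that defines $\kappa_p$. This leads to Theorem 5.

*The sequence $N_n^{(1)}$ is strongly asymptotically $1$-optimal, and*
$$\lim_{n\to\infty}n^{1/2}r_1(n)=\frac{-\zeta(1/2)}{\pi\sqrt{2\pi}}\,\mathrm B(2/3,2/3)^{3/2}.$$
*The nodes of every strongly asymptotically $1$-optimal sequence satisfy*
$$\sum_{k=1}^n\big|H_1(x_k)-H_1(x_{k-1})-1/n\big|\to0 .$$

By Fubini's theorem, the lower bounds also hold for $n$ random nodes chosen independently of $f$. For $p>1$ we do not decide whether $\kappa_p=\beta_p$. We show that $N_n^{(p)}$ is asymptotically optimal up to the factor $\beta_p/\kappa_p$, and that this factor tends to one as $p\to1$ and as $p\to\infty$.

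Section 3 reduces the problem to blocks. Section 4 contains the key step, an inequality for products of killed heat operators with unequal time steps. In Section 5 we deduce that equal spacing asymptotically maximizes the mean volume of a discretely sampled Wiener sausage, and hence that $\kappa_1=\beta_1$. Section 6 returns to global optimization.

## 3. THE PATH SEEN FROM ITS MAXIMUM

For a finite nonempty set $X\subset[0,1]$ let
$$\mathcal E_p(X)=\int_C\big(Z(f)-\max_{x\in X}f(x)\big)^p\,w(df).$$
Ritter (1990, Theorem 3) showed that, if $1$ is a node, it is optimal to return a point among $x_0,\dots,x_n$ with the largest function value. An additional node cannot increase the radius. So an operator $N$ with node set $X$ satisfies
$$\mathcal E_p(X\cup\{0,1\})\le r_p(N)^p\le\mathcal E_p(X).\tag{2}$$

Let $f$ be a Brownian motion on $[0,T]$ with maximum $Z$. Its maximizer $s$ has density $1/(\pi\sqrt{s(T-s)})$. Given $s$, the processes $Z-f(s-\cdot)$ and $Z-f(s+\cdot)$ are independent Brownian meanders of lengths $s$ and $T-s$ (Denisov (1984)). The law of a meander of length $s$ has density $\sqrt{\pi s/2}/R(s)$ with respect to the law of $R$ on $[0,s]$ (Imhof (1984)). These facts combine to the following known formula.

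**Proposition 1.** *For every measurable $\Phi\ge0$ on $C([0,T])$,*
$$\mathbb E\,\Phi(Z-f)=\int_0^T\mathbb E\,\frac{\Phi(R(\cdot-s))}{2R(-s)R(T-s)}\,ds .$$

Put $\varrho(s)=1/(\pi\sqrt{s(1-s)})$ and note that
$$\varrho=S_p\,h_p^{1+p/2}.\tag{3}$$

**Lemma 1.** *Let $X_n\subset[0,1]$ be finite sets with $\sup_{s\in[0,1]}\operatorname{dist}(s,X_n)=O(1/n)$. Let $I_1,\dots,I_J$ be a fixed partition of $(0,1]$ into intervals of positive length. Then*
$$\mathcal E_p(X_n)=\sum_{j=1}^J\int_{I_j}\varrho(s)\,\mathbb E\,D(X_n\cap I_j,s)^p\,ds+o(n^{-p/2}).$$

*Proof.* Put $M=1/(2R(-s)R(1-s))$. Since $\mathbb ER(t)^{-1}=\sqrt{2/(\pi t)}$ and $\mathbb ER(t)^{-2}=1/t$ for $t>0$, we have $\mathbb EM=\varrho(s)$ and $\|M\|_2=\pi\varrho(s)/2$. By Proposition 1,
$$\mathcal E_p(X_n)=\int_0^1\mathbb E\big[M\,D(X_n,s)^p\big]\,ds .$$

For large $n$, every $s\in I_j$ admits a point $y_n\in X_n\cap I_j$ with $|y_n-s|=O(1/n)$, uniformly in $s$. Both $D(X_n,s)$ and $D(X_n\cap I_j,s)$ are at most $R(y_n-s)$, and each moment of $n^{1/2}R(y_n-s)$ is uniformly bounded. After multiplication by $n^{p/2}$, both integrands are therefore $O(\varrho(s))$. It suffices to show that their difference tends to zero for a fixed interior point $s$ of $I_j$.

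Let $\tau=n^{-1/2}$ and $D_n=D(X_n\cap[s-\tau,s+\tau],s)$. For large $n$, both minima equal $D_n$ unless
$$\inf_{|t|\ge\tau}R(t)<R(y_n-s).$$
The left side is distributed as $n^{-1/4}\inf_{|t|\ge1}R(t)$, and this last infimum is a.s. positive. The exceptional event thus has probability tending to zero. By Hölder's inequality we may replace both minima by $D_n$.

Finally let
$$M_n=\big(2\,|W(-s)-W(-\tau)|\,|W(1-s)-W(\tau)|\big)^{-1}.$$
This variable is independent of $D_n$. It converges to $M$ a.s. and is bounded in $L_{5/2}$ for large $n$, so it converges in $L_2$. Hence $n^{p/2}\big(\mathbb E[MD_n^p]-\varrho(s)\mathbb ED_n^p\big)\to0$. ∎

If $Y$ is an $m$-block and $Y'$ is an $m'$-block, then $G_p(Y\cup(m+Y'))\le G_p(Y)+G_p(Y')$. By subadditivity,
$$\kappa_p^p=\lim_{m\to\infty}\ \inf_{m\text{-blocks }Y}G_p(Y)/m.\tag{4}$$
We also have
$$\beta_p^p=\lim_{m\to\infty}G_p(\{1,\dots,m\})/m.\tag{5}$$
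Indeed, each unit interval contributes between $\beta_p^p$ and $\mathbb ER(1)^p$. All but at most $2k+1$ of them contribute at most $\int_0^1\mathbb ED(\{-k,\dots,k\},s)^p\,ds$, which decreases to $\beta_p^p$ as $k\to\infty$.

The lower bound in the next lemma uses an idea from Ritter's proof: reveal the whole path outside the gap that contains the maximizer.

**Lemma 2.** *Let $\ell_p^p=8^{-p/2}\,\Gamma(p+1)/\Gamma(2+p/2)$. Then*
$$\ell_p^p\le\kappa_p^p\le\beta_p^p\le\tfrac14(p+1)(p+4)\,\ell_p^p .$$

*Proof.* The middle inequality follows from (5). For $t>0$ let $\underline R(t)=\inf_{r\ge t}R(r)$, which has the law of the maximum of a Brownian motion on $[0,t]$ (Pitman (1975)). For $y>0$, the first passage formula and the resolvent kernel in $\mathbb R^3$ give
$$\int_0^\infty e^{-t}\,\mathbb P(\underline R(t)>y)\,dt=e^{-\sqrt2y},\qquad \int_0^\infty e^{-t}\,\mathbb P(R(t)>y)\,dt=(1+\sqrt2y)e^{-\sqrt2y}.$$

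Let $\underline R'$ be an independent copy of $\underline R$. By scaling,
$$\int_0^t\mathbb E\min(\underline R(s),\underline R'(t-s))^p\,ds=\gamma\,t^{1+p/2}$$
for some constant $\gamma$. Integration against $e^{-t}$ yields $\gamma\,\Gamma(2+p/2)=\int_0^\infty py^{p-1}e^{-2\sqrt2y}\,dy$, so $\gamma=\ell_p^p$.

An $m$-block divides $[0,m]$ into $m+1$ intervals of lengths $t_i\ge0$. Consequently
$$G_p(Y)\ge\ell_p^p\sum_it_i^{1+p/2}\ge\ell_p^p\,m\,(m/(m+1))^{p/2},$$
and (4) gives the first inequality. For the last one, use $D(\mathbb Z,s)\le\min(R(-s),R(1-s))$ and repeat the computation of $\gamma$ with the second transform. The factor $(1+\sqrt2y)^2$ multiplies the result by $1+p+p(p+1)/4$. ∎

## 4. AN INEQUALITY FOR THE HEAT SEMIGROUP

Fix $u>0$ and $L>2u$. Let $\mathbb T=\mathbb R^3/L\mathbb Z^3$, with Lebesgue measure, and identify functions on $\mathbb T$ with periodic functions on $\mathbb R^3$. The heat semigroup $P_t=e^{t\Delta/2}$ on $\mathbb T$ has a smooth, symmetric, strictly positive kernel $k_t$.

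Let $A\subset\mathbb T$ be the complement of the open ball of radius $u$ about zero, and put $Q_t=1_AP_t1_A$. Let $\mathcal V$ be the set of functions that are continuous and strictly positive on $A$ and vanish elsewhere. The operator $Q_1$ is compact and positive semidefinite, and its kernel is strictly positive on $A\times A$. Hence $\lambda=\|Q_1\|\le1$ is an eigenvalue with an eigenfunction $\psi\in\mathcal V$, which we normalize by $\|\psi\|_2=1$.

For each $t>0$ there is a function $v_t\in\mathcal V$ with
$$v_t\,P_tv_t=\psi^2.\tag{6}$$
To see this, map a continuous probability density $v$ on $A$ to the normalization of $\psi^2/P_tv$. The functions $P_tv$ are equicontinuous and lie between $\min k_t$ and $\max k_t$. So the map is continuous in the maximum norm and has relatively compact range. Schauder's theorem provides a fixed point, a multiple of which solves (6).

We choose $v_1=\lambda^{-1/2}\psi$ and define
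$$c(t)=2\int_A\psi^2\ln(v_t/\psi),\qquad\text{so that}\quad c(1)=-\ln\lambda .$$

Equation (6) is a symmetric Schrödinger system, and $c(t)$ is the entropic cost of transporting $\psi^2$ to itself in time $t$ (see Léonard (2014)). Time derivatives of such costs were studied by Conforti and Tamanini (2021). The computation (9) below is familiar from Donsker and Varadhan (1975). The property we need is concavity in $t$.

**Lemma 3.** *The function $c$ is concave on $(0,\infty)$. Put*
$$\omega(t)=c(1)+(t-1)c_+'(1)-c(t)\ge0,$$
*where $c'_+$ is the right derivative. For $\sigma>0$, $g=P_{1/2}v_1$, and $\xi_r=P_{1/2+r}v_{1+\sigma}$, we have*
$$\omega(1+\sigma)\ge\int_0^{\sigma/2}\!\int_{\mathbb T}g^2\,|\nabla\ln(\xi_r/g)|^2\,dz\,dr.\tag{7}$$

*Proof.* For $v\in\mathcal V$ put
$$F(v,t)=2\int_A\psi^2\ln(v/\psi)-\ln\langle v,P_tv\rangle .$$
By (6), $F(v_t,t)=c(t)$. Fix $t>0$, $\sigma\ge0$, and $v\in\mathcal V$. In this proof let
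$$g=P_{t/2}v_t,\qquad \xi_r=P_{t/2+r}v,\qquad e(t)=\tfrac12\|\nabla g\|_2^2,\qquad \Theta(r)=2\int_{\mathbb T}g^2\ln(\xi_r/g).$$

Since $\|g\|_2=1$, Jensen's inequality gives
$$\Theta(\sigma/2)\le\ln\|\xi_{\sigma/2}\|_2^2=\ln\langle v,P_{t+\sigma}v\rangle .$$
The quotient $\xi_0/g$ is a weighted average of $v/v_t$. Thus $g\ln(\xi_0/g)\ge P_{t/2}(v_t\ln(v/v_t))$, again by Jensen's inequality. Multiplying by $2g$, integrating, and using (6), we obtain
$$\Theta(0)\ge2\int_A\psi^2\ln(v/v_t)=2\int_A\psi^2\ln(v/\psi)-c(t).\tag{8}$$
Integration by parts shows that
$$\Theta'(r)=\int_{\mathbb T}g^2\,\frac{\Delta\xi_r}{\xi_r}=\int_{\mathbb T}g^2\,|\nabla\ln(\xi_r/g)|^2-2e(t).\tag{9}$$
Together these relations give
$$F(v,t+\sigma)\le c(t)+\sigma e(t)-\int_0^{\sigma/2}\!\int_{\mathbb T}g^2\,|\nabla\ln(\xi_r/g)|^2\,dz\,dr.\tag{10}$$

The case $\sigma=0$ shows that $c(t)=\max_vF(v,t)$. Since $|F(v,t)-F(v,t')|\le\|\ln(k_t/k_{t'})\|_\infty$, the function $c$ is continuous. Moreover,
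$$F(v_t,t+\sigma)\le c(t+\sigma)\le c(t)+\sigma e(t).$$
At $\sigma=0$ the left side has value $c(t)$ and derivative $e(t)$. So $c'_+(t)$ exists and equals $e(t)$, and
$$c(t+\sigma)\le c(t)+\sigma c_+'(t)\qquad(t>0,\ \sigma\ge0).\tag{11}$$

Suppose that $c$ is not concave. Subtracting an affine function, we get a function $\tilde c$ satisfying (11) and points $a<b<d$ with $\tilde c(a)=\tilde c(d)=0>\tilde c(b)$. After increasing $a$, we may assume $\tilde c<0$ on $(a,b]$. Then (11) with $\sigma=d-t$ gives $\tilde c_+'(t)>0$ for $t\in(a,b]$. A continuous function with positive right derivative is increasing, which contradicts $\tilde c(b)<\tilde c(a)$.

Finally, (7) is (10) with $t=1$ and $v=v_{1+\sigma}$. ∎

**Theorem 1.** *If $t_1,\dots,t_n>0$ and $\sum_it_i=n$, then*
$$\langle\psi,Q_{t_1}\cdots Q_{t_n}\psi\rangle\ge\lambda^n\exp\Big(\sum_{i=1}^n\omega(t_i)\Big)\ge\lambda^n.$$

*Proof.* By (6), $q_t(z,z')=v_t(z)k_t(z,z')v_t(z')/\psi(z)^2$ is a Markov kernel on $A$ with invariant density $\psi^2$. Let $Y_0,\dots,Y_n$ be the chain with initial density $\psi^2$ and transitions $q_{t_1},\dots,q_{t_n}$. Every $Y_i$ has density $\psi^2$. Writing out the joint density, we find
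$$\langle\psi,Q_{t_1}\cdots Q_{t_n}\psi\rangle=\mathbb E\prod_{i=1}^n\frac{\psi(Y_{i-1})\,\psi(Y_i)}{v_{t_i}(Y_{i-1})\,v_{t_i}(Y_i)}.$$
By Jensen's inequality, the logarithm of this expectation is at least
$$-\sum_ic(t_i)=n\ln\lambda+\sum_i\omega(t_i).\qquad∎$$

## 5. THE LOCAL PROBLEM, $p=1$

Let $u\ge1$ and $U=\{z\in\mathbb R^3:|z|<u\}$. For a finite set $X\subset[0,\infty)$ define
$$V_u(X)=\int_{\mathbb R^3}\mathbb P\big(z+W(x)\in U\text{ for some }x\in X\big)\,dz .$$
This is the mean volume of the union of the balls of radius $u$ about the points $W(x)$, $x\in X$. We extract it from Theorem 1 by letting $L\to\infty$. In continuous time, the connection between such volumes, capacity, and eigenvalues is classical (Spitzer (1964), Kac (1974)).

Below, $K$ denotes absolute constants and $K_u$ denotes constants depending only on $u$. We put
$$\Psi=L^{3/2}\psi,\qquad \chi(z)=\mathbb P\big(z+W(k)\notin U\text{ for all }k=0,1,\dots\big).$$

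**Lemma 4.** *For every $k\ge1$,*
$$L^3(1-\lambda^k)\le V_u(\{0,\dots,k\}).\tag{12}$$
*For fixed $u$ and $L\to\infty$, the functions $\Psi$ stay uniformly bounded and converge pointwise to $\chi$.*

*Proof.* Projection onto the torus does not increase volume. Hence
$$L^3\lambda^k\ge\langle1_A,Q_1^k1_A\rangle\ge L^3-V_u(\{0,\dots,k\}),$$
which is (12). In particular $1-\lambda=O(L^{-3})$.

The spectral theorem and the inequality $xe^{-2x}\le1-e^{-x}$ for $x\ge0$ give
$$\|\nabla P_1\Psi\|_2^2\le2\langle\Psi,\Psi-P_1\Psi\rangle=2L^3(1-\lambda)=O(1).$$
Let $a>0$ be the mean value of $P_1\Psi$ on $\mathbb T$. The Sobolev–Poincaré inequality, whose constant is independent of $L$ by scaling, yields $\|P_1\Psi-a\|_6=O(1)$. Therefore $\|P_1\Psi-a\|_2=O(L)$.

Since $\lambda^2L^3\le\|P_1\Psi\|_2^2\le L^3$, we get $L^3a^2=L^3+O(L^2)$, that is, $a=1+O(1/L)$. Now $\Psi=\lambda^{-1}1_AP_1\Psi$ implies $\|\Psi-1\|_6\le K_u$ for large $L$. For every $j\ge1$ it follows that
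$$|\lambda^j\Psi-Q_1^j1|\le P_j|\Psi-1|\le K_u\|k_j\|_\infty^{1/6}.$$

As $L\to\infty$, we have $\|k_j\|_\infty\to(2\pi j)^{-3/2}$, and $Q_1^j1(z)$ tends to the probability that $z+W(k)\notin U$ for $k=0,\dots,j$. Taking $j=1$ gives boundedness. Letting first $L$ and then $j$ tend to infinity gives convergence. ∎

The next lemma makes the concavity strict, uniformly in the radius $u$. This uniformity will yield the statement on spacings.

**Lemma 5.** *For every $\sigma>0$ there are $\delta_0>0$ and $u_0\ge1$ such that*
$$\liminf_{L\to\infty}L^3\omega(1+\sigma)\ge\delta_0\qquad\text{for all }u\ge u_0.$$

*Proof.* We first show that
$$1-u/|z|\le\chi(z)\le(|z|-u+K)/u\qquad(|z|\ge u).\tag{13}$$
The left side is the probability that $z+W$ never hits the closure of $U$, which gives the lower bound.

For the upper bound, let $\mu$ be the supremum, over $|z|=u$ and $0\le\theta\le1$, of the probability that $z+W(\theta+k)\notin U$ for all integers $k\ge0$. The strong Markov property at the first visit to the sphere gives
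$$\chi(z)\le(|z|-u)/u+\mu\qquad(|z|\ge u).$$
Each probability in the definition of $\mu$ is at most $\mathbb E\chi(z+W(1+\theta))$. The ball $U$ contains a unit ball with $z$ on its boundary, so $\mathbb P(z+W(1+\theta)\in U)\ge c_0$ with an absolute $c_0>0$. Since $\chi=0$ on $U$, we obtain
$$\mu\le\mathbb ER(2)/u+(1-c_0)\mu .$$
This proves (13).

Next let $|z|=u-y$ with $0\le y\le u$. The kernel of $P_{1/2}$ on $\mathbb R^3$ is $\pi^{-3/2}e^{-|z-z'|^2}$. By (13), $\chi\ge1/(2u)$ on a unit ball all of whose points are within distance $y+3$ of $z$. Also,
$$\chi(z+b)\le u^{-1}(|b|+K)\,1_{\{|b|\ge y\}}.$$
Consequently
$$K^{-1}e^{-(y+3)^2}\le u\,P_{1/2}\chi(z)\le K(1+y)^2e^{-y^2}.$$

Let $g$ and $\xi_r$ be as in (7). By Lemma 4, $L^{3/2}g=\lambda^{-1/2}P_{1/2}\Psi$ converges to $P_{1/2}\chi$ uniformly on the closure of $U$. So, for all sufficiently large $L$,
$$\big|\ln\big(uL^{3/2}g(z)\big)+y^2\big|\le K(1+y)\qquad(|z|=u-y,\ 0\le y\le u).\tag{14}$$

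With this $K$, choose $d\ge1$, depending only on $\sigma$, such that
$$2d^2\sigma/(2+\sigma)-4K(1+d)\ge1 .$$
Let $u\ge u_0=4d$ and $\sigma/4\le r\le\sigma/2$. For a unit vector $\vartheta$ put $\varphi(y)=\ln(\xi_r/g)((u-y)\vartheta)$. The function $\ln\xi_r(z)+|z|^2/(1+2r)$ is the logarithm of a Laplace transform, and is therefore convex on $\mathbb R^3$. Together with (14), this gives
$$\varphi(0)-2\varphi(d)+\varphi(2d)\ge-\frac{2d^2}{1+2r}+2d^2-4K(1+d)\ge1 .$$
Hence $\int_0^{2d}|\varphi'|\ge1$, and so $\int_0^{2d}(\varphi')^2\ge1/(2d)$.

Restrict the integral in (7) to $\sigma/4\le r\le\sigma/2$ and $u-2d\le|z|\le u$. Polar coordinates and (14) yield
$$L^3\omega(1+\sigma)\ge\frac\sigma4\cdot4\pi\Big(\frac u2\Big)^2\cdot\frac{e^{-8d^2-2K(1+2d)}}{u^2}\cdot\frac1{2d}.$$
The right side is positive and does not depend on $u$. ∎

**Theorem 2.** *For every $\sigma>0$ there are $\delta_1>0$ and $u_0\ge1$ with the following property. If $u\ge u_0$ and $X=\{0=x_0<\dots<x_n=n\}$ has gaps $t_i=x_i-x_{i-1}$, then*
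$$V_u(X)\le V_u(\{0,\dots,n\})-\delta_1\sum_{i=1}^n(t_i-1-\sigma)^++K_un^{5/6}.$$

*Proof.* Since $\langle\Psi,P_n\Psi\rangle\le L^3$, Theorem 1 and (12) imply
$$\langle\Psi,P_n\Psi\rangle-\langle\Psi,Q_{t_1}\cdots Q_{t_n}\Psi\rangle\le V_u(\{0,\dots,n\})-\lambda^nL^3\sum_i\omega(t_i).\tag{15}$$
The function $\omega$ is convex and nonnegative with $\omega(1)=0$. Thus
$$\omega(t)\ge\sigma^{-1}\omega(1+\sigma)\,(t-1-\sigma)^+ .$$
Let $L\to\infty$ with $u$ and $X$ fixed, and put $\delta_1=\delta_0/\sigma$. By Lemma 5, the upper limit of the right side of (15) is at most
$$V_u(\{0,\dots,n\})-\delta_1\sum_i(t_i-1-\sigma)^+ .$$

Let $B_z$ be the event that $z+W(x)\in U$ for some $x\in X$. The left side of (15) is at least
$$\int_{[-L/2,L/2]^3}\mathbb E\big[\Psi(z)\Psi(z+W(n));B_z\big]\,dz .$$
By Fatou's lemma and Lemma 4, its lower limit is at least
$$\int_{\mathbb R^3}\mathbb E\big[\chi(z)\chi(z+W(n));B_z\big]\,dz.\tag{16}$$

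The measure $1_{B_z}\,dz\,d\mathbb P$ has mass $V_u(X)$. Under it, both $z$ and $z+W(n)$ have Lebesgue densities bounded by one. We use $ab\ge1-(1-a)-(1-b)$ for $a,b\in[0,1]$ and Hölder's inequality to bound (16) from below by
$$V_u(X)-2\|1-\chi\|_6\,V_u(X)^{5/6}.$$
The norm is finite by (13), and $V_u(X)\le(n+1)\operatorname{vol}(U)$. ∎

For an $m$-block $Y$, let $b_\sigma(Y)$ be the Lebesgue measure of
$$(0,m]\setminus\bigcup_{y\in Y}[y-1-\sigma,y].$$

**Theorem 3.** *For every $\sigma>0$ there is $\delta>0$ such that*
$$\liminf_{m\to\infty}\ \inf_{m\text{-blocks }Y}\frac{G_1(Y)-\delta\,b_\sigma(Y)}m\ge\beta_1 .$$
*In particular, $\kappa_1=\beta_1$.*

*Proof.* We first claim that every finite nonempty $X\subset[0,n]$ satisfies
$$0\le V_u(X)-2\pi\int_0^n\mathbb E\,(u-D(X,s))^+\,ds\le K_un^{1/2}.\tag{17}$$
Let $f$ be a Brownian motion on $[0,n]$ with maximum $Z$, and put $\varepsilon=Z-\max_Xf$. For $|z|=y>0$, the process $|z+W|$ is a three-dimensional Bessel process started at $y$. Its law is that of $y-f$ under the weight $1_{\{Z<y\}}(y-f(n))/y$. Polar coordinates and the substitution $a=y-Z$ give
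$$V_u(X)=4\pi\,\mathbb E\int_0^{(u-\varepsilon)^+}(a+Z)\,(a+Z-f(n))\,da .$$
By Proposition 1, the term $Z\,(Z-f(n))$ contributes exactly $2\pi\int_0^n\mathbb E(u-D(X,s))^+ds$. The other terms are nonnegative and contribute at most $4\pi(u^3/3+u^2\,\mathbb EZ)$. This proves (17).

Given an $m$-block $Y$, let $n=m+1$ and $X=Y\cup\{0,n\}$. The gaps of $X$ satisfy
$$\sum_i(t_i-1-\sigma)^+\ge b_\sigma(Y)-1-\sigma .$$
Put $\delta=\delta_1/(2\pi)$ and fix $u\ge u_0$. We apply (17) to $X$ and to $\{0,\dots,n\}$, and use Theorem 2 and the identity $\min(D,u)=u-(u-D)^+$. This gives
$$\begin{aligned}G_1(Y)+u&\ge\int_0^n\mathbb E\min(D(X,s),u)\,ds\\&\ge n\int_0^1\mathbb E\min(D(\mathbb Z,s),u)\,ds+\delta\,(b_\sigma(Y)-1-\sigma)-K_un^{5/6}.\end{aligned}$$
Divide by $m$, let $m\to\infty$, and then let $u\to\infty$. Since $\delta$ does not depend on $u$, monotone convergence proves the first assertion. The second follows from (4) and Lemma 2. ∎

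## 6. GLOBAL OPTIMIZATION

We abbreviate $h=h_p$, $H=H_p$, and $S=S_p$. The density $h$ is continuous on $(0,1)$ and bounded away from zero, so $H^{-1}$ is Lipschitz continuous.

**Lemma 6.** *Let $Y$ be an $m$-block and*
$$X_n=\{H^{-1}(y/n):\ y\in(Y+m\mathbb Z)\cap(0,n]\}.$$
*Then $\limsup_{n\to\infty}n^{p/2}\mathcal E_p(X_n)\le S\,G_p(Y)/m$.*

*Proof.* Lemma 1 applies with $J=1$. Let $\varphi$ be the $m$-periodic function with $\varphi(v)=\mathbb ED(Y,v)^p$ for $0\le v<m$.

Fix $s\in(0,1)$ and write $nH(s)=km+v$ with $k\in\mathbb Z$ and $0\le v<m$. For large $n$, the points $x_y=H^{-1}((km+y)/n)$, $y\in Y$, belong to $X_n$ and satisfy
$$n\,h(s)\,(x_y-s)=y-v+o(1).$$
The map $(t_y)_{y\in Y}\mapsto\mathbb E\min_yR(t_y)^p$ is uniformly continuous on bounded sets. Brownian scaling therefore gives
$$n^{p/2}\,\mathbb ED(X_n,s)^p\le h(s)^{-p/2}\varphi(nH(s))+o(1).$$
The left side is bounded uniformly in $s$ and $n\ge m$. By dominated convergence and (3),
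$$n^{p/2}\mathcal E_p(X_n)\le S\int_0^1h(s)\,\varphi(nH(s))\,ds+o(1)=\frac Sn\int_0^n\varphi(v)\,dv+o(1).$$
The last expression tends to $S\,G_p(Y)/m$. ∎

**Theorem 4.** *Let $1\le p<\infty$. Then*
$$\lim_{n\to\infty}n^{1/2}r_p(n)=\kappa_pS_p^{1/p},\qquad \limsup_{n\to\infty}n^{1/2}r_p(N_n^{(p)})\le\beta_pS_p^{1/p}.$$
*For every strongly asymptotically $p$-optimal sequence and every $t\in[0,1]$, the proportion of nodes in $(0,t]$ tends to $H_p(t)$.*

*Proof.* The set $X_n$ in Lemma 6 has at most $n+m$ elements. Hence (2) gives $\limsup n^{p/2}r_p(n)^p\le S\kappa_p^p$. For $Y=\{1,\dots,m\}$, this set is the node set of $N_n^{(p)}$, whatever the value of $m$. So the bound for $N_n^{(p)}$ follows from (5).

For the lower bound, let $N_n\in\mathcal N_n^{\rm non}$ be arbitrary, with node set $X_n$. Fix $\eta>0$ and $J\in\mathbb N$. We add auxiliary nodes and partition the interval by setting
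$$X_n'=X_n\cup\Big\{H^{-1}\Big(\frac k{\lceil\eta n\rceil}\Big):0\le k\le\lceil\eta n\rceil\Big\},\qquad I_j=H^{-1}\Big(\Big(\frac{j-1}J,\frac jJ\Big]\Big).$$
Let $m_j=\#(X_n'\cap I_j)$, which tends to infinity with $n$. The increasing affine map of $I_j$ onto $(0,m_j]$ carries $X_n'\cap I_j$ to an $m_j$-block $Y_j$. Put $\theta_j=J\,|I_j|\inf_{I_j}h\le1$. From (2), (3), Lemma 1, and scaling we obtain
$$n^{p/2}r_p(N_n)^p\ge S\sum_{j=1}^J\Big(\frac{\theta_j}J\Big)^{1+p/2}\Big(\frac{m_j}n\Big)^{-p/2}\,\frac{G_p(Y_j)}{m_j}+o(1).\tag{18}$$

Given $\sigma>0$, call $j$ *regular* if $\sup_{I_j}h\le(1+\sigma)\inf_{I_j}h$. In that case $\theta_j\ge1/(1+\sigma)$. The function $\ln(h\circ H^{-1})$ is uniformly continuous on compact subsets of $(0,1)$, so the proportion of regular indices tends to one as $J\to\infty$. Since $\sigma$ is arbitrary,
$$\lim_{J\to\infty}\frac1J\sum_{j=1}^J(1-\theta_j)=0.\tag{19}$$

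Fix a rational $q\in(0,1)$. Consider any subsequence along which the proportion of $X_n$ in $(0,H^{-1}(q)]$ converges, say to $\alpha$. Take $J$ with $qJ\in\mathbb N$ and use $G_p(Y_j)/m_j\ge\kappa_p^p$ in (18). Apply Hölder's inequality in the form
$$\sum_j a_j^{1+p/2}b_j^{-p/2}\ge\Big(\sum_j a_j\Big)^{1+p/2}\Big(\sum_j b_j\Big)^{-p/2}$$
separately to $j\le qJ$ and to $j>qJ$. Now let $n\to\infty$ along the subsequence, then $J\to\infty$, and then $\eta\to0$. By (19),
$$\liminf n^{p/2}r_p(N_n)^p\ge S\kappa_p^p\left(\frac{q^{1+p/2}}{\alpha^{p/2}}+\frac{(1-q)^{1+p/2}}{(1-\alpha)^{p/2}}\right),$$
where $1/0=\infty$.

The expression in parentheses is strictly convex in $\alpha$, with minimum value one at $\alpha=q$. Every subsequence has a further subsequence of the kind considered, so the lower bound follows. For a strongly asymptotically optimal sequence we must have $\alpha=q$, because $\kappa_p>0$ by Lemma 2. This proves the last assertion on a dense set of $t$, and monotonicity extends it to all $t$. ∎

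**Theorem 5.** *We have*
$$\lim_{n\to\infty}n^{1/2}r_1(n)=\lim_{n\to\infty}n^{1/2}r_1(N_n^{(1)})=\frac{-\zeta(1/2)}{\pi\sqrt{2\pi}}\,\mathrm B(2/3,2/3)^{3/2}.$$
*If $N_n$ is strongly asymptotically $1$-optimal, with nodes $x_k=x_{k,n}$, then*
$$\lim_{n\to\infty}\sum_{k=1}^n\big|H_1(x_k)-H_1(x_{k-1})-1/n\big|=0 .$$

*Proof.* The first assertion follows from (1) and Theorems 3 and 4.

For the second, fix $\sigma>0$, take $\delta$ from Theorem 3, and keep the notation of the preceding proof. Theorem 4 shows that $m_j/n\to(1+\eta)/J$. Inserting Theorem 3 into (18), we find
$$\limsup_{n\to\infty}\frac1J\sum_j\theta_j^{3/2}\,\frac{b_\sigma(Y_j)}{m_j}\le\frac{\beta_1}\delta\Big((1+\eta)^{1/2}-\frac1J\sum_j\theta_j^{3/2}\Big).$$
Since $b_\sigma(Y_j)\le m_j$, relation (19) implies
$$\lim_{\eta\to0}\ \limsup_{J\to\infty}\ \limsup_{n\to\infty}\ \frac1J\sum_j\frac{b_\sigma(Y_j)}{m_j}=0.\tag{20}$$

Let $\nu$ be the measure with density $h$. Let $E_n$ be the set of $t\in(0,1]$ for which no $x\in X_n$ satisfies
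$$0\le H(x)-H(t)\le(1+\sigma)^2/n .$$
Define $E_n'$ in the same way from $X_n'$. Each auxiliary node removes from $E_n$ a set of $\nu$-measure at most $(1+\sigma)^2/n$.

If $j$ is regular, then $|I_j|\sup_{I_j}h\le(1+\sigma)/J$. Also $Jm_j\ge n$ for large $n$. Hence, for $t\in E_n'\cap I_j$, the interval $[t,\,t+(1+\sigma)|I_j|/m_j]$ contains no point of $X_n'\cap I_j$. It follows that
$$\nu(E_n'\cap I_j)\le\frac{1+\sigma}J\cdot\frac{b_\sigma(Y_j)}{m_j}.$$
Summing over $j$, we obtain
$$\nu(E_n)\le(1+\sigma)^2\Big(\eta+\frac2n\Big)+\frac{\#\{j\text{ not regular}\}}J+\frac{1+\sigma}J\sum_j\frac{b_\sigma(Y_j)}{m_j}.$$
The left side depends on neither $\eta$ nor $J$, so (20) gives $\nu(E_n)\to0$.

Finally, put $d_k=H(x_k)-H(x_{k-1})$. Then
$$\nu(E_n)=\sum_{k=1}^n\big(d_k-(1+\sigma)^2/n\big)^++1-H(x_n),$$
and therefore
$$\sum_{k=1}^n\Big|d_k-\frac1n\Big|=2\sum_{k=1}^n\Big(d_k-\frac1n\Big)^++1-H(x_n)\le2\nu(E_n)+2\big((1+\sigma)^2-1\big).$$
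Let $n\to\infty$ and then $\sigma\to0$. ∎

Since $S_1^2=0.877\ldots$, the beta quantiles asymptotically save about 12.3 percent of the evaluations needed by the nodes $k/n$ for the same mean error. By Theorem 5, no nonadaptive choice of nodes saves more.

For $p>1$, Hölder's inequality gives $\kappa_p\ge\kappa_1=\beta_1$. Theorem 4 and Lemma 2 therefore yield
$$\limsup_{n\to\infty}\frac{r_p(N_n^{(p)})}{r_p(n)}\le\frac{\beta_p}{\kappa_p}\le\min\left(\frac{\beta_p}{\beta_1},\ \Big(\frac{(p+1)(p+4)}4\Big)^{1/p}\right).$$
The right side tends to one as $p\to1$ and as $p\to\infty$. We expect that $\kappa_p=\beta_p$ for all $p>1$. Our argument does not prove this, because it controls the concave losses $y\mapsto\min(y,u)$, and $y^p$ is not a positive mixture of them.
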